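\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsfonts,amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\re}{Re}
\def\rbb{\mathbb{R}}
\def\cD{\mathcal{D}} \def\cE{\mathcal{E}} \def\cG{\mathcal{G}}
\def\cL{\mathcal{L}} \def\cN{\mathcal{N}} \def\cQ{\mathcal{Q}}
\def\cS{\mathcal{S}} \def\cU{\mathcal{U}} \def\cV{\mathcal{V}}
\def\cW{\mathcal{W}} \def\cX{\mathcal{X}} \def\cZ{\mathcal{Z}}

\title{\LARGE \bf A Minimal Order Direct Coupling Coherent Quantum Observer for a Regular Linear Quantum Plant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the least order of a direct coupling linear quantum observer which estimates $m$ variables of a closed linear quantum plant in a time averaged sense. Two integers $\nu\le\mu\le m$ are computed from the Jordan structure and the commutation relations of the plant. For regular plants, meaning that $\nu=0$, the least order is shown to be $\mu$ rounded up to an even number. Regular plants include all observable plants, all plants with a nonnegative Hamiltonian, and all plants whose imaginary axis eigenvalues are semisimple. For any other plant, the least order exceeds this value by at most $2\nu$. These observers may act back on the estimated variables. For observers which do not, we give a necessary and sufficient condition for existence, and we find the least order when the plant is regular or its outputs commute at all pairs of times.
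\end{abstract}

\section{Introduction}
A coherent quantum observer is a quantum system whose outputs follow selected variables of a quantum plant without any measurement being made; e.g., see \cite{MJ12,VP13,PET14}. In the direct coupling problem introduced in \cite{PET14}, the plant and the observer form a closed system, and the estimation error must have zero time average. Petersen and Huntington \cite{PH16} showed that $m$ variables can be estimated by an observer of order $m$ or $m+1$, whichever is even, under conditions which force these variables to be constant and to commute. The later paper \cite{PET17} obtains approximate tracking for a particular oscillatory plant, and \cite{VP22} optimizes a discounted mean square cost. None of these papers determines the least possible order. The least order of a classical functional observer with assignable poles is found in \cite{FER26}, but that problem involves neither back-action nor a Hamiltonian constraint.

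In this paper we keep the definition of an observer used in \cite{PH16} and allow an arbitrary closed linear plant. We define an index $\mu\le m$ by counting, one eigenvalue at a time, the observable Jordan blocks whose motion does not average to zero. For a class of plants which we call regular, the least observer order is exactly $\mu$ rounded up to an even number (Theorem~\ref{T1}). For the plants of \cite{PH16} this recovers the theorem of that paper and shows that its order is optimal. In general, however, the order is not governed by $m$. If the plant has distinct eigenvalues, one oscillator suffices for any number of variables, commuting or not. For plants which are not regular, we show that the formula can fail, and we determine the least order only to within a factor of three.

The definition in \cite{PH16} compares the two outputs in the coupled system. Our construction makes use of this: back-action converts growing motions of the plant into oscillations, while constant variables of the kind considered in \cite{PH16} are preserved. Theorem~\ref{T2} treats the case in which no output may be disturbed.

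The construction follows the classical plan of reducing pole assignment to the cyclic case \cite{WON67}, but every step must be Hamiltonian and only $\mu$ couplings, up to rounding, are available. The loss of Jordan blocks under generic rank one Hamiltonian perturbations is known \cite{MMRR16}, and we prove the simple form of it that we need. The passage from a static perturbation to a fast observer uses the standard two time scale decoupling \cite{KKO86}.

\section{Quantum Systems}
A closed linear quantum system of even order $n$ has a vector $x$ of observables with $[x_j,x_k]=2i\Theta_{jk}$, where
\[
\Theta=\diag(J,\ldots,J),\qquad J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\]
A Hamiltonian $\frac12x^TRx$, with $R$ real and symmetric, gives the dynamics $\dot x=Ax$ with $A=2\Theta R$; e.g., see \cite{JNP08}.

We represent the observable $vx$ by the row vector $v$. Thus linear maps act on the right, and eigenvectors and invariant subspaces refer to this action. Spaces are complexified when complex eigenvalues are discussed. A root space is a generalized eigenspace, and the imaginary axis includes the origin.

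Commutators are described by the skew-symmetric bilinear form $\langle u,v\rangle=u\Theta v^T$, and orthogonality always refers to this form. The \emph{radical} of a subspace $\cU$ is $\cU\cap\cU^\perp$. If it is zero, $\cU$ is \emph{nondegenerate}. A map $F$ is \emph{Hamiltonian} if $\langle uF,v\rangle=-\langle u,vF\rangle$, as is the case for $A$. We will use the following standard facts about such maps. The orthogonal complement of an invariant subspace is invariant. The root spaces at $\lambda$ and $\lambda'$ are orthogonal unless $\lambda+\lambda'=0$. On a nondegenerate space $\cX$, the characteristic polynomial is even and
\begin{equation}\label{kerperp}
\big(\ker(F-\lambda)\big)^\perp=\cX(F+\lambda).
\end{equation}
In this case $\lambda$ and $-\lambda$ have equal geometric multiplicities, and the spectrum is symmetric about the imaginary axis.

For any linear map $F$, let
\[
\cG(F)=\Big\{v:\ \lim_{T\to\infty}\frac1T\int_0^Tve^{Ft}dt=0\Big\}.
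\]
This subspace is invariant, so it can be found one root space at a time. Suppose $v(F-\lambda)^d\ne0=v(F-\lambda)^{d+1}$. If $\lambda=0$, the average is a nonzero polynomial in $T$. If $\lambda\neq0$, it equals $T^{-1}v(e^{FT}-I)F^{-1}$ on this root space, and $\|ve^{FT}\|$ has exact order $T^de^{T\re\lambda}$. This gives the following lemma.

\begin{lemma}\label{LG}
The space $\cG(F)$ is the sum of the root spaces of $F$ with $\re\lambda<0$ and the eigenspaces with $\lambda\in i\rbb\setminus\{0\}$.
\end{lemma}

We call $F$ \emph{simply oscillatory} if its eigenvalues are algebraically simple, nonzero and imaginary.

\section{Analysis of the Quantum Plant}
The plant is
\begin{equation}\label{plant}
\dot x_p=A_px_p,\qquad z_p=C_px_p,\qquad A_p=2\Theta_pR_p,
\end{equation}
where the symmetric matrix $R_p$ and the matrix $C_p\in\rbb^{m\times n_p}$ are arbitrary. Let $\cX_p=\rbb^{1\times n_p}$, let $\cZ=\row C_p$ be the row space of $C_p$, and put
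\[
\cV=\sum_{j\ge0}\cZ A_p^j,\qquad \cQ=\cV\cap\cV^\perp.
\]
The space $\cV$ is spanned by the outputs and their derivatives. The variables in $\cQ$ commute with all of these, and they form a quantum-mechanics-free subsystem in the sense of \cite{TC12}. Define
\[
\cE_\lambda=\{v\in\cV:vA_p=\lambda v\},\qquad
\cE'_\lambda=\cE_\lambda\cap\cV(A_p-\lambda).
\]
Then $\dim\cE_\lambda$ is the number of Jordan blocks of $A_p|_\cV$ at $\lambda$, and $\dim\cE'_\lambda$ is the number of those of size at least two.

\begin{definition}
The index $\mu$ is the largest of the numbers
\begin{align*}
&\dim\cE_\lambda\quad(\re\lambda>0\text{ or }\lambda=0),\\
&\dim\cE'_\lambda\quad(\lambda\in i\rbb\setminus\{0\}).
\end{align*}
The index $\nu$ is $\max_{\lambda\in i\rbb}\dim(\cE'_\lambda\cap\cQ)$. The plant is \emph{regular} if $\nu=0$.
\end{definition}

We also write
\[
\cQ_0=\cE_0\cap\cQ,\qquad \mu_0=\dim\cE_0-\dim\cQ_0,
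\]
and we let $\ev(r)$ be the least even integer not less than $r$. If an invariant subspace $\cW$ is generated by $k$ vectors, then
\begin{equation}\label{gen}
\dim\ker(A_p-\lambda)|_\cW=\dim\cW/\cW(A_p-\lambda)\le k.
\end{equation}
In particular, $\nu\le\mu\le m$.

\subsection{Examples of Regular Plants}
The plant is regular if the imaginary eigenvalues of $A_p|_\cV$ are semisimple, since then $\cE'_\lambda=0$ on the axis. It is regular if $(C_p,A_p)$ is observable, since then $\cQ=0$.

It is also regular, for every $C_p$, if $R_p\ge0$. In this case the identity
\[
\langle uA_p,\bar u\rangle=-2(u\Theta_p)R_p(\bar u\Theta_p)^T
\]
shows that $\langle uA_p,\bar u\rangle=0$ implies $uA_p=0$. Hence $\cQ A_p=0$, and only $\lambda=0$ needs to be checked. If $u\in\cV$ and $uA_p\in\cQ$, the same implication gives $uA_p=0$. Thus $\cE'_0\cap\cQ=0$.

\subsection{Decomposition of an Arbitrary Plant}
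Let $\cV_\lambda$ be the root space of $A_p|_\cV$ at $\lambda$. Let $\cV_+$ and $\cV_-$ be the sums of these spaces over the open right and left half planes.

For imaginary $\lambda$, choose a complement $\cQ^s_\lambda$ of $\cE'_\lambda\cap\cQ$ in $\cE_\lambda\cap\cQ$. It meets $\cV_\lambda(A_p-\lambda)$ only in zero. Hence it has a complement $\cV'_\lambda$ in $\cV_\lambda$ which contains $\cV_\lambda(A_p-\lambda)$ and is therefore invariant. Here and below, all choices are made compatibly with complex conjugation. Summing over $\lambda$ gives real invariant subspaces with
\begin{equation}\label{split}
\cV=\cQ^s\oplus\cV'\oplus\cV_+\oplus\cV_-.
\end{equation}
The map $A_p$ is diagonalizable on $\cQ^s\subset\cQ$. The radical of $\cV'$ is $\cQ'=\cQ\cap\cV'$, and its eigenspaces are the spaces $\cE'_\lambda\cap\cQ$, $\lambda\in i\rbb$. Thus the largest geometric multiplicity on $\cQ'$ is $\nu$.

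\subsection{Decomposition of a Regular Plant}\label{sec:reg}
Now let $\nu=0$. Then $\cV'$ is nondegenerate and $\cQ^s_0=\cQ_0$. We first set aside the oscillations which need no coupling.

For nonzero imaginary $\lambda$, choose a complement $\cS_\lambda$ of $\cE'_\lambda$ in $\cE_\lambda\cap\cV'$. Every $v\in\cS_\lambda$ is orthogonal to $\cE'_{-\lambda}$. If it is also orthogonal to $\cS_{-\lambda}$, then (\ref{kerperp}), applied in $\cV'$, gives $v\in\cV'(A_p-\lambda)$, so that $v=0$. Hence the sum $\cS$ of the spaces $\cS_\lambda$ is nondegenerate. We obtain an invariant decomposition $\cV'=\cS\oplus\cV''$, where $\cV''=\cV'\cap\cS^\perp$. On $\cV''$, the geometric multiplicity is $\mu_0$ at zero and $\dim\cE'_\lambda$ at every other imaginary $\lambda$.

Let $\cX_-$ be the sum of all root spaces of $A_p$ in $\cX_p$ with $\re\lambda<0$, and put
\[
\cU=\cQ_0\oplus\cV''\oplus\cV_+\oplus\cX_-,\qquad \cD=\cS\oplus\cQ^sA_p.
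\]
These spaces are invariant, and
\begin{equation}\label{UD}
\cV\subset\cU+\cD,\qquad \cD\perp\cU,\qquad \cD\subset\cG(A_p).
\end{equation}
The form vanishes on each of $\cV_+$ and $\cX_-$, and no nonzero vector of $\cV_+$ is orthogonal to $\cX_-$. Therefore the radical of $\cU$ is $\cQ_0\oplus\cN$, where $\cN=\cX_-\cap\cV_+^\perp$.

It follows that $A_p$ induces a Hamiltonian map on the nondegenerate space
\begin{equation}\label{Ubar}
\bar\cU=\cU/(\cQ_0\oplus\cN).
\end{equation}
Its kernel has dimension $\mu_0$. Its geometric multiplicities are at most $\mu$ in the closed right half plane, and hence everywhere by symmetry.

\section{Direct Coupling Coherent Quantum Observers}
An observer of even order $n_o$ has variables $x_o$, Hamiltonian $\frac12x_o^TR_ox_o$ and output $z_o=C_ox_o$. The coupling Hamiltonian is $x_o^TKx_p$, so $K^T$ is the matrix called $R_c$ in \cite{PH16}. The augmented system has the matrix
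\begin{equation}\label{Aa}
A_a=\begin{bmatrix}A_p&2\Theta_pK^T\\2\Theta_oK&2\Theta_oR_o\end{bmatrix},
\end{equation}
which acts on $\cX_p\oplus\cX_o$, where $\cX_o=\rbb^{1\times n_o}$. For $v\in\cX_p$, we have $vA_a=vA_p$ if and only if $v\perp\row K$.

\begin{definition}[\cite{PET14,PH16}]\label{D1}
The triple $(R_o,K,C_o)$ is a \emph{direct coupled observer} for (\ref{plant}) if, in the augmented system,
\[
\lim_{T\to\infty}\frac1T\int_0^T(z_p(t)-z_o(t))dt=0.
\]
\end{definition}

As in \cite{PH16}, the limit refers to the coefficients of the initial operators. Let $n_{\min}$ be the least order of such an observer. We allow $n_o=0$, in which case $z_o=0$.

The definition says that the rows of $[C_p\ \ {-C_o}]$ lie in $\cG(A_a)$. Hence, for given $R_o$ and $K$, a suitable $C_o$ exists if and only if
\begin{equation}\label{crit}
\cZ\subset\cG(A_a)+\cX_o.
\end{equation}
By Lemma~\ref{LG}, the time averaged error is then $O(1/T)$.

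We now derive a lower bound on the order. Given an observer, let $\cW$ be the $A_p$-invariant subspace generated by the $n_o$ rows of $K$. By (\ref{Aa}), $\cW\oplus\cX_o$ is $A_a$-invariant. On the quotient $\cX_p/\cW$, the maps $A_a$ and $A_p$ induce the same map $\tilde A$. By (\ref{crit}), the image of $\cZ$ lies in the invariant subspace $\cG(\tilde A)$, and so
\begin{equation}\label{nec}
(\cV+\cW)/\cW\subset\cG(\tilde A).
\end{equation}
If $\re\lambda>0$ or $\lambda=0$, Lemma~\ref{LG} now gives $\cV_\lambda\subset\cW$, and hence $\cE_\lambda\subset\cW$. If $\lambda$ is nonzero and imaginary, it gives $\cV_\lambda(A_p-\lambda)\subset\cW$, and hence $\cE'_\lambda\subset\cW$. Thus $\mu\le n_o$ by (\ref{gen}). Since $n_o$ is even, every plant satisfies
\begin{equation}\label{lower}
n_{\min}\ge\ev(\mu).
\end{equation}

\section{Constructing a Minimal Order Direct Coupling Coherent Quantum Observer}
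In the first two subsections, $k\ge2$ is even and $F$ is a Hamiltonian map on a real nondegenerate space $\cX$ of dimension $2N$. We assume that all geometric multiplicities of $F$ are at most $k$. The results will be applied to the space (\ref{Ubar}).

\subsection{A Hamiltonian Perturbation of Rank $k$}
For $w\in\cX$ and $\epsilon=\pm1$, the map
\[
F_{w,\epsilon}:\ v\mapsto vF-\epsilon\langle v,w\rangle w
\]
is Hamiltonian. We will make $F$ simply oscillatory by $k$ such modifications. There is nothing to do if $N=0$, so let $N\ge1$.

Choose a real vector $w$ such that
\begin{equation}\label{generic}
w\notin\cX(F-\lambda)\quad\text{for every eigenvalue $\lambda$ of $F$}.
\end{equation}
This excludes only finitely many proper subspaces. The eigenvector equation for $F_{w,1}$ is
\[
v(F-\lambda)=\langle v,w\rangle w.
\]
If $\lambda$ is not an eigenvalue of $F$, every solution is a multiple of $w(F-\lambda)^{-1}$. If it is an eigenvalue, (\ref{generic}) forces both sides to vanish. The solution space is then $\ker(F-\lambda)\cap w^\perp$. This has codimension one in $\ker(F-\lambda)$, by (\ref{kerperp}) and by (\ref{generic}) at $-\lambda$.

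Thus every old geometric multiplicity drops by one, and new eigenvalues have geometric multiplicity one. If $F$ is nonsingular, we take $w$ so small that $F_{w,1}$ is nonsingular. After $k-1$ such steps we reach a map whose geometric multiplicities all equal one. It is nonsingular if the original kernel had dimension less than $k$.

For the last step, denote this map again by $F$. Put $\chi(s)=\det(s-F)$ and
\[
\pi_w(s)=\chi(s)\langle w(s-F)^{-1},w\rangle.
\]
This is a real polynomial of degree less than $2N$. It is even, because $\chi$ is even and
\[
\langle w(s-F)^{-1},w\rangle=\langle w,w(s+F)^{-1}\rangle=\langle w(-s-F)^{-1},w\rangle.
\]
The rank one determinant formula gives
\begin{equation}\label{det}
\det(s-F_{w,\epsilon})=\chi(s)+\epsilon\pi_w(s).
\end{equation}
For a real polynomial $a$ we have $\langle u,wa(F)\rangle=\langle ua(-F),w\rangle$. Also, $(b(F)-b(s))(s-F)^{-1}$ is polynomial in $s$ for every polynomial $b$. Therefore
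\begin{equation}\label{norm}
\pi_{wa(F)}(s)\equiv a(s)a(-s)\pi_w(s)\pmod{\chi}.
\end{equation}

Fix $w$ satisfying (\ref{generic}). Then $F_{w,1}$ and $F$ have no common eigenvalue, so $\pi_w$ is nonzero at every root of $\chi$ by (\ref{det}). Take $\epsilon$ to be the sign of $\pi_w(0)$ if $\chi(0)=0$, and take $\epsilon=1$ otherwise. We choose a target polynomial
\[
f(s)=\prod_{l=1}^N(s^2+\eta_l^2),
\]
with distinct $\eta_l>0$, such that $g=\epsilon f/\pi_w$ is positive at every imaginary root of $\chi$.

To see that this is possible, let the nonzero imaginary roots of $\chi$ be $\pm i\omega_j$, where $0=\omega_0<\omega_1<\dots<\omega_r$ and $r\le N$. The sign of $f(i\omega_j)$ is determined by the parity of the number of $\eta_l$ below $\omega_j$. For $j=1,\dots,r$ in turn, place one $\eta_l$ or none in $(\omega_{j-1},\omega_j)$ so as to obtain the required sign. Place the remaining $\eta_l$ above $\omega_r$. If zero is a root of $\chi$, then $g(0)>0$ by the choice of $\epsilon$.

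Define an analytic function $\alpha$ near the roots of $\chi$ as follows. Take $\alpha=g$ near the roots with positive real part, $\alpha=1$ near those with negative real part, and the principal square root $\alpha=\sqrt g$ near the imaginary roots. Since $g$ is real and even,
\[
\alpha(s)\alpha(-s)=g(s),\qquad \overline{\alpha(\bar s)}=\alpha(s).
\]
Let $a$ be the Hermite interpolation polynomial of $\alpha$ at the roots of $\chi$, counted with multiplicity. Then $a$ is real and
\[
a(s)a(-s)\pi_w(s)\equiv\epsilon f(s)\pmod\chi.
\]
By (\ref{det}) and (\ref{norm}), the characteristic polynomial of $F_{wa(F),\epsilon}$ is congruent to $f$ modulo $\chi$. Both polynomials are monic of degree $2N$, so they are equal. For the original map $F$, we have obtained the following result.

\begin{lemma}\label{Lstatic}
There are $w_1,\dots,w_k\in\cX$ and signs $\epsilon_j$ such that
\[
F':\ v\mapsto vF-\sum_{j=1}^k\epsilon_j\langle v,w_j\rangle w_j
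\]
is simply oscillatory. If $\dim\ker F<k$, all signs can be taken positive.
\end{lemma}

\subsection{Realization by $k/2$ Oscillators}
We next realize this perturbation dynamically, using each observer quadrature for one of the $k$ terms. Choose a basis of $\cX$, and let $\Theta$ be the matrix of the form. Let
\[
\Sigma=\diag(\epsilon_1,2\epsilon_2,\dots,k\epsilon_k),
\]
let $L$ have rows $\sqrt{j/2}\,w_j$, and put $B=2\Theta L^T$. Then $F'=F-B\Sigma^{-1}L$. The coupling matrix $\gamma L$ and the matrix $R_o=\gamma^2\Sigma$ give the Hamiltonian map
\[
F_a=\begin{bmatrix}F&\gamma B\\2\gamma\Theta_oL&2\gamma^2\Theta_o\Sigma\end{bmatrix}.
\]
Consider the equation
\[
B+2Y\Theta_o\Sigma=\gamma^{-2}(F+2Y\Theta_oL)Y
\]
for a real matrix $Y$. At $\gamma^{-2}=0$, it is a nonsingular linear equation whose solution satisfies $2Y\Theta_o=-B\Sigma^{-1}$. By the implicit function theorem, for large $\gamma$ it has a solution $Y$ which converges to this one. Hence
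\[
F_\gamma=F+2Y\Theta_oL\to F',
\]
and direct multiplication gives
\begin{equation}\label{graph}
[I\ \ \gamma^{-1}Y]F_a=F_\gamma[I\ \ \gamma^{-1}Y].
\end{equation}
On the quotient by the row space of $[I\ \ \gamma^{-1}Y]$, the map $F_a$ has the matrix $2\gamma^2\Theta_o\Sigma-2\Theta_oLY$. All eigenvalues of this matrix tend to infinity.

For large $\gamma$, a small disc centered at an eigenvalue of $F'$ therefore contains exactly one eigenvalue of $F_a$, counted with multiplicity. The disc and the spectrum are both symmetric about the imaginary axis, so this eigenvalue is imaginary. Thus $F_\gamma$ is simply oscillatory.

If $\Sigma>0$, then $\Theta_o\Sigma$ has the distinct eigenvalues $\pm i\sqrt{2j(2j-1)}$, $1\le j\le k/2$. The same argument, applied to $\gamma^{-2}F_a$, shows that the $k$ large eigenvalues are also simple and imaginary. Fixing a large $\gamma$ gives the next lemma.

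\begin{lemma}\label{Ldyn}
The map $F$ can be coupled to a system of order $k$ so that the augmented map $F_a$ is simply oscillatory on an invariant subspace which projects onto $\cX$. If $\dim\ker F<k$, we can also arrange that $R_o>0$ and that $F_a$ is simply oscillatory on the whole space.
\end{lemma}

\subsection{The Observer for a Regular Plant}\label{sec:obs}
Let the plant be regular. If $\mu=0$, then $\cV\subset\cG(A_p)$ and $n_o=0$ suffices. Otherwise, apply Lemma~\ref{Ldyn} to the space $\bar\cU$ in (\ref{Ubar}), with $k=\ev(\mu)$. Lift the rows of the resulting coupling matrix to $\cU$, and let $K$ have these lifted rows.

By (\ref{Aa}) and (\ref{UD}), $A_a$ agrees with $A_p$ on $\cD$, $\cQ_0$ and $\cN$. In particular, $\cD\subset\cG(A_a)$, and the variables in $\cQ_0$ stay constant. The space $\cU_a=\cU\oplus\cX_o$ is $A_a$-invariant, and $A_a$ induces $F_a$ on $\cU_a/(\cQ_0\oplus\cN)$. All of this holds for any choice of the lifts. By (\ref{UD}) and (\ref{crit}), it remains to arrange that
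\begin{equation}\label{goal}
\cU\subset\cG(A_a)+\cX_o.
\end{equation}
Since $\mu_0+\dim\cQ_0=\dim\cE_0\le k$, there are two cases.

First suppose that $\mu_0=k$, so that $\cQ_0=0$. Take the inverse image in $\cU_a$ of the invariant subspace in Lemma~\ref{Ldyn}. The eigenvalues of $A_a$ on it are those on $\cN$, which have negative real parts, together with simple nonzero imaginary eigenvalues. Hence it lies in $\cG(A_a)$. It projects onto $\cU$, which gives (\ref{goal}).

Now suppose that $\mu_0<k$. Then $R_o>0$ and $F_a$ is simply oscillatory. On $\cU_a$, the root space of $A_a$ at zero is $\cQ_0$, on which $A_a$ vanishes. Every other eigenvalue has negative real part or is simple and imaginary. Hence $e^{A_at}$ is bounded on $\cU_a+\cD$ for $t\ge0$, and $\cU_aA_a\subset\cG(A_a)$. By (\ref{Aa}), this gives
\begin{equation}\label{span}
\cU A_p+\row K\subset\cG(A_a)+\cX_o.
\end{equation}
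We choose the lifts so that the left side equals $\cU$. Since $F_a$ is onto and $\cN=\cN A_p$, we have
\[
\cU=\cU A_p+\cQ_0+\row K.
\]
Select $d$ rows of $K$ which form a basis of $\cU/(\cU A_p+\cQ_0)$. The quotient of $\cU$ by the span of $\cU A_p$ and these rows has dimension $\dim\cE_0-d\le k-d$, and $\cQ_0$ maps onto it. By adding elements of $\cQ_0$ to the other $k-d$ rows, we can therefore make them span this quotient. Then (\ref{span}) gives (\ref{goal}).

In both cases we have an observer of order $\ev(\mu)$.

\subsection{Plants Which Are Not Regular}
Let $\nu\ge1$. We will make the plant regular by attaching $\nu$ oscillators $(q_j,p_j)$ to it. By the rational canonical form, $\cQ'$ is a direct sum of $\nu$ real cyclic subspaces $\cQ'_j$, with generators $r_j$. Add to the plant Hamiltonian the term
\[
\sum_{j=1}^\nu\Big(\tfrac12p_jr_jx_p+\tfrac12q_ju_jx_p+\tfrac14\beta_j(q_jp_j+p_jq_j)\Big),
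\]
where $u_j\in\cX_p$ and $\beta_j\in\rbb$. Let $A_1$ be the matrix of the enlarged system, let $e_j$ be the row representing $q_j$, and let $\cL$ be the span of the $e_j$. Since $r_j\perp\cV$, we have for $v\in\cV$
\[
vA_1=vA_p+\sum_j\langle v,u_j\rangle e_j,\qquad e_jA_1=r_j+\beta_je_j.
\]
Thus $\cV_1=\cV\oplus\cL$ is invariant. Its radical is $\cQ_1=\cQ\oplus\cL$.

Choose $u_j$ orthogonal to $\cQ^s$ and to every $\cQ'_l$ with $l\ne j$. The functional $\langle\cdot,u_j\rangle$ on $\cQ'_j$ is still arbitrary. On $\cQ'_j\oplus\rbb e_j$, the map $A_1$ is then a fixed map with cyclic vector $e_j$, plus an arbitrary map into $\rbb e_j$. By single input pole assignment, we can make $A_1$ Hurwitz on each of these spaces, and hence on $\cQ'\oplus\cL$.

Regard the enlarged system as a plant whose outputs span $\cV_1$. The identifications
\[
\cV_1/(\cQ'\oplus\cL)\cong\cV/\cQ',\qquad \cQ_1/(\cQ'\oplus\cL)\cong\cQ/\cQ'
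\]
respect the dynamics. The second shows that the imaginary root spaces of $A_1$ in $\cQ_1$ add up to $\cQ^s$. On this space $A_1=A_p$ is diagonalizable, and by (\ref{split}) it has the invariant complement $\cV'\oplus\cV_+\oplus\cV_-\oplus\cL$ in $\cV_1$. No eigenvector in $\cQ^s$ with eigenvalue $\lambda$ can therefore lie in $\cV_1(A_1-\lambda)$. Hence the new plant is regular.

The first identification shows that its index $\mu_1$ can be computed on $\cV/\cQ'$. The numbers $\dim\cE_\lambda$ and $\dim\cE'_\lambda$ equal
\[
\dim\cV(A_p-\lambda)^j/\cV(A_p-\lambda)^{j+1},\qquad j=0,1,
\]
and these do not increase on passing to a quotient. Thus $\mu_1\le\mu$.

Now attach the observer of Section~\ref{sec:obs} to the new plant, and count the $\nu$ added oscillators as part of the observer. Since $\cZ\subset\cV_1$, condition (\ref{crit}) holds for the original plant. Therefore
\begin{equation}\label{upper}
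n_{\min}\le\ev(\mu_1)+2\nu\le\ev(\mu)+2\nu.
\end{equation}

Finally, we show that a correction proportional to $\nu$ is needed. Given integers $1\le\nu\le\mu$, let $M$ be nilpotent, with $\nu$ Jordan blocks of size $\ell=2\mu$ and $\mu-\nu$ blocks of size one. Consider the plant with Hamiltonian $\frac14(p^TMq+q^TM^Tp)$ and output $z_p=q$. Then $\dot q=Mq$ and $\dot p=-M^Tp$. The space $\cV=\cQ$ is spanned by the positions, and the indices are $\mu$ and $\nu$. Here $\mu_1=\mu-\nu$, so (\ref{upper}) gives $n_{\min}\le\ev(\mu+\nu)$.

Suppose that this plant has an observer with $n_o<\mu+\nu$. Since $A_p$ is nilpotent, (\ref{nec}) gives $\cV\subset\cW$. Hence $\cW=\cV\oplus\cW'$, where $\cW'$ is an invariant space of momenta. By (\ref{gen}), $\cW'$ has at most $n_o-\mu\le\nu-1$ Jordan blocks, so $\dim\cW'\le(\nu-1)\ell$. It follows that
\[
\dim(\cV\cap\cW^\perp)\ge\nu\ell-(\nu-1)\ell=\ell>n_o.
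\]
There is thus a row $c$ with $0\ne cC_p\in\cW^\perp$ and $cC_o=0$. Definition~\ref{D1} requires $cC_p\in\cG(A_a)$. However, on the invariant space $\cW^\perp$ the map $A_a=A_p$ is nilpotent, which contradicts Lemma~\ref{LG}.

Together with (\ref{lower}), these arguments prove our main result.

\begin{theorem}\label{T1}
For every quantum plant (\ref{plant}), the least order of a direct coupled observer satisfies
\[
\ev(\mu)\le n_{\min}\le\ev(\mu)+2\nu.
\]
In particular, if the plant is regular, then
\[
n_{\min}=\ev(\mu).
\]
In the regular case, an observer of this order can be chosen so that all variables in $\cQ_0$ remain constant. If also $\mu_0<\ev(\mu)$, it can be chosen so that, in addition, $R_o>0$ and the coefficients of $z_p(t)$ and $x_o(t)$ are bounded for $t\ge0$.

For all integers $1\le\nu\le\mu$, there is a plant with these indices for which $n_{\min}=\ev(\mu+\nu)$.
\end{theorem}

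The hypotheses of \cite[Theorem 1]{PH16} are that $C_p(sI-\Theta_p)^{-1}R_p\equiv0$, that $C_p\Theta_pC_p^T=0$, and that $C_p$ has rank $m$. Expanding the first in powers of $1/s$ gives $C_pA_p=0$. Hence $\cZ=\cV=\cQ_0$, $\mu=m$ and $\nu=\mu_0=0$. Theorem~\ref{T1} therefore contains that result, including $R_o>0$ and the constancy of $z_p$. At the other extreme, if $A_p$ has distinct eigenvalues, then $n_{\min}\le2$ for every $C_p$. We do not know whether the general upper bound can be lowered to $\ev(\mu+\nu)$.

\section{Constructing a Non-Disturbing Observer}
Call an observer \emph{non-disturbing} if $z_p(t)=C_pe^{A_pt}x_p(0)$ in the augmented system. By repeated differentiation, this means that $A_a=A_p$ on $\cV$, or equivalently that $\row K\subset\cV^\perp$. Put
\[
\rho=\dim\cZ-\dim(\cZ\cap\cG(A_p)).
\]

For a non-disturbing observer, $cC_o=0$ implies $cC_p\in\cG(A_p)$. Hence $n_o\ge\ev(\rho)$. Also $\cW\subset\cV^\perp$, so by (\ref{nec}) every vector of $\cV/\cQ$ has zero time average. The map induced on this nondegenerate space is Hamiltonian, and so Lemma~\ref{LG} gives the following necessary condition.

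\smallskip
\noindent(C) The map induced by $A_p$ on $\cV/\cQ$ is diagonalizable, and its eigenvalues are nonzero and imaginary.
\smallskip

Conversely, assume (C). Let the rows of $\Pi$ form a basis of $\cV$ which begins with a basis of $\cQ$. Let $F_2$ be the resulting matrix of the map in (C), and put $F=\diag(-I,F_2)$. The rows of $G=\Pi A_p-F\Pi$ lie in $\cQ$. Introduce vectors $q,p$ of observer variables, and add the Hamiltonian
\[
\tfrac12p^TGx_p+\tfrac14(p^TFq+q^TF^Tp).
\]
This coupling is non-disturbing, and $\dot q=Fq+Gx_p$. Therefore $q-\Pi x_p$ evolves with the matrix $F$ and has zero time average. This gives (\ref{crit}).

Suppose in addition that $\cV=\cQ$ or that the plant is regular. Then
\[
\cV=\cQ+(\cV\cap\cG(A_p)).
\]
Indeed, in the regular case, (C) implies that $\cV_\pm\subset\cQ$ and that $\cV'\cong\cV/\cQ$ lies in $\cG(A_p)$. We can thus choose a new matrix $\Pi$, with $\ev(\rho)$ rows in $\cQ$, such that
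\[
\cZ\subset\row\Pi+(\cV\cap\cG(A_p)).
\]
As in Luenberger's construction \cite{LUE66}, which is also used in \cite{PET17}, we make the error autonomous. Take $R_o=I$ and define $K$ by
\[
2\Theta_oK=\Pi A_p-2\Theta_o\Pi.
\]
The rows of $K$ lie in $\cQ$, so the coupling is non-disturbing, and
\[
\frac{d}{dt}(x_o-\Pi x_p)=2\Theta_o(x_o-\Pi x_p).
\]
Hence (\ref{crit}) holds, and the following theorem is established.

\begin{theorem}\label{T2}
A quantum plant (\ref{plant}) has a non-disturbing direct coupled observer if and only if (C) holds. Every such observer has order at least $\ev(\rho)$. If (C) holds and either the plant is regular or $\cV=\cQ$, this order is attained with $R_o=I$.
\end{theorem}

The condition $\cV=\cQ$ says that the outputs of the uncoupled plant commute at all pairs of times, and it implies (C).

\section{Illustrative Example}
Consider a plant with modes $(q_j,p_j)$, $0\le j\le N$, where $N\ge1$, and Hamiltonian
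\[
\tfrac14\sum_{j=1}^N(p_j^2-a_j^2q_j^2),
\]
where the $a_j>0$ are distinct. Let
\[
z_p=(q_0,q_1,p_1,\dots,q_N,p_N)^T.
\]
Thus $m=2N+1$, the variable $q_0$ is constant, and the other outputs belong to unstable modes. We have $\mu=1$ and $\nu=0$, so $n_{\min}=2$.

In this example a minimal observer can be written down explicitly. Choose distinct $\eta_0,\dots,\eta_N>0$, and put $f(u)=\prod_l(u+\eta_l^2)$ and $d(u)=\prod_j(u-a_j^2)$. Then
\[
\frac{f(u)}{d(u)}=u+\kappa+\sum_{j=1}^N\frac{b_j}{u-a_j^2},
\]
where $\kappa=\sum_l\eta_l^2+\sum_ja_j^2>0$ and $b_j\ne0$. Let $y_j=\sqrt{b_j}\,p_j/a_j$ if $b_j>0$, and let $y_j=\sqrt{-b_j}\,q_j$ if $b_j<0$. Attach one mode $(q_o,p_o)$ through the Hamiltonian
\[
\tfrac14(p_o^2+\kappa q_o^2)-\tfrac12q_o\Big(q_0+\sum_jy_j\Big).
\]
Then $q_0$ stays constant, and
\[
\ddot y_j=a_j^2y_j-b_jq_o,\qquad \ddot q_o=-\kappa q_o+\sum_jy_j+q_0.
\]
These equations have the characteristic polynomial $f(s^2)$. All outputs therefore oscillate, at the frequencies $\eta_l$, about fixed multiples of $q_0$. The time average of $f(0)q_o/d(0)$ is $q_0$. Taking the corresponding multiples of this variable as $z_o$ gives an observer of order two with $R_o>0$, for every $N$.

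Condition (C) fails for this plant, so back-action on the outputs is unavoidable. Suppose instead that we estimate only $q_0$ and the growing quadratures $p_j+a_jq_j$. Then $\cV=\cQ$ and $\rho=N+1$. By Theorem~\ref{T2}, the least order of a non-disturbing observer is $\ev(N+1)$, whereas $n_{\min}$ is still two.

\begin{thebibliography}{13}

\bibitem{MJ12}
Z.~Miao and M.~R. James, ``Quantum observer for linear quantum stochastic systems,'' in \emph{Proc. 51st IEEE Conference on Decision and Control}, 2012.

\bibitem{VP13}
I.~G. Vladimirov and I.~R. Petersen, ``Coherent quantum filtering for physically realizable linear quantum plants,'' in \emph{Proc. European Control Conference}, 2013, arXiv:1301.3154.

\bibitem{PET14}
I.~R. Petersen, ``A direct coupling coherent quantum observer,'' in \emph{Proc. IEEE Multi-conference on Systems and Control}, 2014, arXiv:1408.0399.

\bibitem{PH16}
I.~R. Petersen and E.~H. Huntington, ``A reduced order direct coupling coherent quantum observer for a complex quantum plant,'' in \emph{Proc. European Control Conference}, 2016, arXiv:1603.04949.

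\bibitem{PET17}
I.~R. Petersen, ``A direct coupling coherent quantum observer for an oscillatory quantum plant,'' in \emph{Proc. IEEE Conference on Control Technology and Applications}, 2017, pp. 928--932, arXiv:1706.06248.

\bibitem{VP22}
I.~G. Vladimirov and I.~R. Petersen, ``Direct coupling coherent quantum observers with discounted mean square performance criteria and penalized back-action,'' \emph{Mathematics of Control, Signals, and Systems}, vol.~34, no.~3, 2022.

\bibitem{FER26}
T.~Fernando, ``Complete characterization of minimum-order functional observers from Darouach to Luenberger,'' 2026, arXiv:2609.37992.

\bibitem{WON67}
W.~M. Wonham, ``On pole assignment in multi-input controllable linear systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~12, no.~6, pp. 660--665, 1967.

\bibitem{MMRR16}
C.~Mehl, V.~Mehrmann, A.~C.~M. Ran, and L.~Rodman, ``Eigenvalue perturbation theory of structured real matrices and their sign characteristics under generic structured rank-one perturbations,'' \emph{Linear and Multilinear Algebra}, vol.~64, 2016.

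\bibitem{KKO86}
P.~Kokotovi\'c, H.~K. Khalil, and J.~O'Reilly, \emph{Singular Perturbation Methods in Control: Analysis and Design}. Academic Press, 1986.

\bibitem{JNP08}
M.~R. James, H.~I. Nurdin, and I.~R. Petersen, ``$H^\infty$ control of linear quantum stochastic systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~53, no.~8, pp. 1787--1803, 2008.

\bibitem{TC12}
M.~Tsang and C.~M. Caves, ``Evading quantum mechanics: Engineering a classical subsystem within a quantum environment,'' \emph{Physical Review X}, vol.~2, 031016, 2012.

\bibitem{LUE66}
D.~G. Luenberger, ``Observers for multivariable systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~11, no.~2, pp. 190--197, 1966.

\end{thebibliography}
\end{document}
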